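# On maximization of a quadratic form over a smooth convex body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximization of an arbitrary quadratic form over the unit ball of a norm on $\mathbf R^n$ that is accessible only through its values. If the norm is $\kappa$-smooth, i.e.,

$$\|x+h\|^2+\|x-h\|^2\le 2\|x\|^2+2\kappa\|h\|^2\quad\forall x,h,$$

then a randomized polynomial time algorithm finds a feasible point that is optimal within the factor $(1+\epsilon)\kappa$. In the oracle model this threshold is exact: for fixed $\kappa$ and $\epsilon$, the factor $(1-\epsilon)\kappa$ requires exponentially many calls. Randomness is indispensable: for every fixed $\kappa>1$, a deterministic algorithm using polynomially many values and gradients loses a factor $\Omega(n/\ln n)$.

As a consequence, the approximation factor $O(\ln m)$ of Nemirovski, Roos and Terlaky for $m$ concentric ellipsoids can be attained, in randomized polynomial time, on bounded sets given by $m$ even convex polynomial constraints of any fixed degree. Similarly, $O(\ln D)$ can be attained on the unit ball of the spectral norm of a hyperbolic polynomial of degree $D$.

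**Key words.** quadratic programming – uniformly smooth norms – oracle complexity – hyperbolic polynomials

## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbf R^n$ and $A$ a symmetric $n\times n$ matrix. We are interested in the problem

$$\mathrm{Opt}=\max\{x^TAx\mid \|x\|\le1\}.\tag{P}$$

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The norm $\|\cdot\|$ is given by an oracle reporting its values, together with a number $R$ such that $R^{-1}|x|\le\|x\|\le R|x|$. We assume that the largest eigenvalue $\lambda$ of $A$ is positive, since otherwise $x=0$ is optimal.

An algorithm has *ratio* $\alpha$ if, with probability at least $2/3$, it returns a feasible $x$ with $x^TAx\ge\mathrm{Opt}/\alpha$. It runs in *polynomial time* if the number of oracle calls, Gaussian samples and real arithmetic operations (including square roots) is polynomial in $n$, in the inverse of an accuracy parameter $\epsilon$, and in

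$$L=\ln(2nR|A|/\lambda).$$

The following is known about (P).

A) Nemirovski, Roos and Terlaky [14] proved that semidefinite relaxation yields the ratio $2\ln(2m^2)$ when the feasible set is an intersection of $m$ concentric ellipsoids. They also showed that this order is sharp for the relaxation, and they derandomized the rounding. Juditsky and Nemirovski [10] obtained a logarithmic bound for matrix analogues of these sets.

B) For the $\ell_p$-ball, $2<p<\infty$, the best ratio achievable in polynomial time is of order $p$, unless P = NP (Kindler, Naor and Schechtman [11]; Guruswami, Raghavendra, Saket and Wu [7]).

C) For bodies given by an oracle:

C.1) When $A=I$, the best polynomial time ratio for general bodies is of order $n/\ln n$, with or without randomization (Brieden et al. [5]).

C.2) Bhattiprolu, Lee and Naor [4] related (P) to the type 2 constant of the norm and showed that a bound on this constant does not suffice for a constant ratio. They obtain a constant ratio when, in addition, an auxiliary set of covariance matrices has an approximate separation oracle, and they construct such oracles for several structured families. Routines for (P) are in turn used as subroutines in near-optimal statistical estimation [17].

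The constant and logarithmic ratios above all exploit a special description of the feasible set. This note identifies a geometric property that suffices by itself. Call a norm, or a seminorm, *$\kappa$-smooth* if

$$\|x+h\|^2+\|x-h\|^2\le 2\|x\|^2+2\kappa\|h\|^2\quad\forall x,h.\tag{1}$$

For example, the $\ell_p$ and Schatten $p$-norms with $2\le p<\infty$ are $(p-1)$-smooth [2]. For the class of all $\kappa$-smooth norms we prove three statements.

**I.** *There is a randomized polynomial time algorithm with ratio $(1+\epsilon)\kappa$.* It does not need to know $\kappa$.

**II.** *An algorithm with ratio $(1-\epsilon)\kappa$ must make at least $\frac16\exp\{\epsilon^2n/(512\kappa)\}-1$ oracle calls.*

**III.** *For every $\kappa>1$, a deterministic algorithm using $N\ge2$ values and gradients of the norm has ratio at least $c(\kappa)\,n/\ln N$, where $c(\kappa)>0$.*

Statements II and III hold already for $A=I$. Thus the diameter of a $1.01$-smooth body can be found within one percent in randomized polynomial time, while deterministic algorithms do no better, in order, than on arbitrary bodies. Such a separation is familiar for the volume [3, 6]. By C.1), it does not occur for the diameter of general bodies.

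Weaker smoothness can be treated as well. Let $\varrho:(0,1]\to(0,1]$ satisfy $\varrho(1)=1$, with $\varrho(\tau)/\tau$ nondecreasing and $\varrho(\tau)/\tau^2$ nonincreasing. Let $\mathcal N_\varrho$ be the class of norms whose modulus of smoothness is at most $\varrho$:

$$\tfrac12(\|x+h\|+\|x-h\|)\le1+\varrho(\|h\|)\quad\text{whenever }\|x\|=1,\ 0<\|h\|\le1.$$

For $s\ge1$ define $\tau_s$ by $\varrho(\tau_s)=1/s$, and put

$$\Lambda(s)=\varrho(\tau_s)/\tau_s^2.\tag{2}$$

Then $1\le\Lambda(s)\le s$, the function $\Lambda$ is nondecreasing, and $\Lambda(s)/s$ is nonincreasing.

**IV.** *The best randomized polynomial time ratio on $\mathcal N_\varrho$ lies, up to constant factors, between $\Lambda(n/\ln n)$ and $\Lambda(n)$.* In particular, a ratio independent of $n$ is possible on $\mathcal N_\varrho$ if and only if $\varrho(\tau)=O(\tau^2)$. For $\varrho(\tau)=\tau^q$, $1\le q\le2$, the best ratio is $n^{2/q-1+o(1)}$.

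An intersection of $m$ concentric ellipsoids is within a constant factor of an explicit $O(\ln m)$-smooth ball, so I recovers the order of the ratio in [14]. The same reasoning applies to convex polynomial and hyperbolic constraints, for which we know of no earlier logarithmic ratio. Note that one must be able to evaluate the smooth norm. Its mere existence is not enough, since the hard norms of Sect. 3 are within a constant factor of Euclidean ones.

The algorithm is suggested by the following observation. Let $\bar x$ be a local maximizer of $x^TAx/\|x\|^2$ with value $\vartheta>0$, and suppose that $\frac12\|\cdot\|^2$ has a Hessian $H$ at $\bar x$. Then $A\preceq\vartheta H$, while $h^THh\le\kappa\|h\|^2$ by (1). Hence $\mathrm{Opt}\le\kappa\vartheta$. A principle of this kind for rank-constrained semidefinite programs is due to Montanari [13].

In our setting the Hessian need not exist or be continuous, and III shows that deterministic finite differences cannot replace it. We therefore perform the local search over *Gaussian distributions* rather than points. Gaussian smoothing [16] and adaptation of a covariance matrix from function values [19] are established techniques. What is new here is the global guarantee.

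Section 2 contains the algorithm and the upper bounds in I and IV. The lower bounds in II and IV are proved in Sect. 3, and III in Sect. 4. Section 5 treats nonsmooth feasible sets and linear terms in the objective.

## 2. Main result

For $\delta\ge0$, let $\kappa(\delta)$ be the least $\kappa$ such that

$$\|x+h\|^2+\|x-h\|^2\le 2(1+\delta)\|x\|^2+2\kappa\|h\|^2\quad\forall x,h.\tag{3}$$

By the triangle inequality, every norm has $\kappa(\delta)\le1+1/\delta$ for $\delta>0$.

Fix $\epsilon\in(0,1]$, and let $\xi$ be a standard Gaussian vector in $\mathbf R^n$. For $X\succ0$ with $\mathrm{Tr}(AX)>0$, write $X=UU^T$ with $U$ square, and set

$$\Gamma(X)=\mathcal E\|U\xi\|^2,\qquad S=\frac{\mathcal E\{(\xi\xi^T-I)\|U\xi\|^2\}}{2\Gamma(X)},\tag{4}$$

$$B=\frac{U^TAU}{\mathrm{Tr}(AX)},\qquad G=B+\frac\epsilon nI-(1+\epsilon)S.\tag{5}$$

The algorithm $\mathcal R$ uses the parameters

$$\eta=\frac{\epsilon}{6n},\quad t=\frac\eta{42},\quad K=\Big\lceil\frac{CL}{\eta^2}\Big\rceil,\quad M=\Big\lceil\frac{CKn^2}{\eta^2}\Big\rceil,\quad M'=\Big\lceil\frac{Cn^2}{\epsilon^6}\Big\rceil,$$

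where $C$ is a sufficiently large absolute constant.

*Preprocessing.* Find a vector $v$ with $|v|=1$ and $a=v^TAv\ge\lambda/2$. Start from $X_0=vv^T+\frac{a}{2n|A|}I$.

*Adaptation of the covariance.* At the current $X$, draw $M$ fresh copies of $\xi$. Replace both expectations in (4) by sample means, and let $\widehat G$ be the resulting estimate of $G$. If $|\widehat G|\le2\eta$, pass to the last stage. Otherwise replace $X$ by

$$X_+=U(I+\Delta)U^T,\qquad\Delta=t\,\widehat G/|\widehat G|,\tag{6}$$

and repeat. If this stage has not ended after $K$ steps, or if $\mathrm{Tr}(AX)$ ceases to be positive, return $0$.

*Generation of a feasible solution.* Draw $M'$ copies of $\xi$ and return the best of the points $U\xi/\|U\xi\|$.

**Proposition 1.** *For every norm, $\mathcal R$ runs in polynomial time and returns a feasible solution $x$ of* (P). *With probability at least $2/3$,*

$$x^TAx\ge\frac{\mathrm{Opt}}{(1+\epsilon)^3\,\kappa\big(\epsilon^2/(8n)\big)}.\tag{7}$$

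**Corollary 1.** *In randomized polynomial time one can achieve the ratio $(1+\epsilon)\kappa$ on $\kappa$-smooth norms, and the ratio $512\Lambda(n)$ on $\mathcal N_\varrho$.*

*Proposition ⇒ Corollary:* For the first claim, run $\mathcal R$ with $\epsilon/7$ in place of $\epsilon$.

For the second, let $\|x\|=1$ and $\|h\|=\tau\le1$. Write $\|x\pm h\|=1+a_\pm$, so that $|a_\pm|\le\tau$ and $a_++a_-\le2\varrho(\tau)$. The left side of (3) is then at most $2+4\varrho(\tau)+2\tau^2$. Considering $\tau\le\tau_s$ and $\tau>\tau_s$ separately gives $\varrho(\tau)\le1/s+\Lambda(s)\tau^2$. For $\tau>1$ the left side of (3) is at most $8\tau^2$. Hence $\kappa(2/s)\le4\Lambda(s)$. Now take $\epsilon=1$, $s=16n$, and use $\Lambda(16n)\le16\Lambda(n)$. □

*Proof of Proposition.* Feasibility and the bound on the running time are clear. Put $\delta=\epsilon^2/(8n)$ and $\kappa=\kappa(\delta)$, and abbreviate $\Gamma=\Gamma(X)$.

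$1^0$. We first record two facts about $\|U\xi\|^2$. Since $|\xi|$ and $\xi/|\xi|$ are independent,

$$\mathcal E\{|\xi|^2\|U\xi\|^2\}=\frac{\mathcal E|\xi|^4}{\mathcal E|\xi|^2}\,\Gamma=(n+2)\Gamma,$$

so that $\mathrm{Tr}(S)=1$.

Next, for $|c|=1$, conditioning on $c^T\xi$ and applying Jensen's inequality gives $\|Uc\|^2\le\Gamma$. Thus $\xi\mapsto\|U\xi\|$ is Lipschitz with constant $\sqrt\Gamma$, and the Gaussian Poincaré inequality yields

$$\mathrm{Var}\,\|U\xi\|^2\le4\Gamma^2,\qquad\mathcal E\|U\xi\|^4\le5\Gamma^2.\tag{8}$$

$2^0$. The key estimate is

$$0\le c^TSc\le(1+\epsilon)\Big(\frac{\kappa\|Uc\|^2}{\Gamma}+\frac\delta\epsilon\Big)\qquad\text{whenever }|c|=1.\tag{9}$$

To prove it, let $\xi'$ be the component of $\xi$ orthogonal to $c$, and let $\gamma$ be the standard Gaussian density on $\mathbf R$. Define

$$\chi(s)=\frac{\mathcal E\|U(\xi'+sc)\|^2}{\Gamma},\qquad\phi(r)=\frac{\mathcal E\|U(\xi+rc)\|^2}{\Gamma}=\int\chi(s)\gamma(s-r)\,ds.$$

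Both functions are even, $\phi(0)=1$, and

$$\phi''(0)=\int\chi(s)(s^2-1)\gamma(s)\,ds=2c^TSc.$$

The function $\chi$ is convex and grows at most quadratically. Its second derivative is therefore a symmetric nonnegative measure $\mu$, and integration by parts gives

$$\phi''(r)=\int\gamma(s-r)\,\mu(ds)=e^{-r^2/2}\int\cosh(rs)\gamma(s)\,\mu(ds)\ge e^{-r^2/2}\phi''(0)\ge0.$$

Integrating twice, we get $\phi(\sqrt\epsilon)\ge1+\epsilon e^{-\epsilon/2}c^TSc$. On the other hand, taking expectations in (3) with $x=U\xi$ and $h=\sqrt\epsilon\,Uc$ gives

$$\phi(\sqrt\epsilon)\le1+\delta+\epsilon\kappa\|Uc\|^2/\Gamma.$$

Since $e^{\epsilon/2}\le1+\epsilon$, (9) follows. In particular $S\succeq0$, whence $|S|\le\mathrm{Tr}(S)=1$.

$3^0$. We claim that

$$|G|\le3\eta\quad\Longrightarrow\quad\mathrm{Opt}\le(1+\epsilon)^2\kappa\,\frac{\mathrm{Tr}(AX)}{\Gamma}.\tag{10}$$

Let $|c|=1$ and $w=Uc$. Since $3\eta=\epsilon/(2n)$, relations (5) and (9) give

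$$\frac{w^TAw}{\mathrm{Tr}(AX)}=c^TBc\le(1+\epsilon)c^TSc-\frac\epsilon{2n}\le(1+\epsilon)^2\frac{\kappa\|w\|^2}\Gamma+\frac{4\delta}\epsilon-\frac\epsilon{2n}.$$

The last two terms cancel. As $U$ is invertible, $w$ runs through all directions in $\mathbf R^n$, which proves (10).

$4^0$. We now show that the adaptation stage reaches a matrix with $|G|\le3\eta$. Progress is measured by

$$\Psi(X)=\ln\mathrm{Tr}(AX)+\frac\epsilon n\ln\det X-(1+\epsilon)\ln\Gamma(X).$$

$4^0$.a) For symmetric $\Delta$ with $|\Delta|=t\le1/2$ and $X_+=U(I+\Delta)U^T$, one has

$$\Gamma(X_+)\le\Gamma\cdot\big(1+\mathrm{Tr}(S\Delta)+2t^2\big).\tag{11}$$

Indeed, let $p(\xi)$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $\mathcal N(0,I)$, and let $q(\xi)=\frac12(\xi^T\Delta\xi-\mathrm{Tr}\,\Delta)$. Direct computation gives

$$\mathcal Eq=0,\qquad\mathcal Eq^2=\mathcal E\{pq\}=t^2/2,\qquad\mathcal Ep^2=\det(I-\Delta^2)^{-1/2}\le(1-t^2)^{-1/2}.$$

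Thus $p-1-q$ has mean zero and second moment at most $(1-t^2)^{-1/2}-1-t^2/2\le t^4$. Now

$$\Gamma(X_+)=\mathcal E\{p\|U\xi\|^2\}=\Gamma+\Gamma\,\mathrm{Tr}(S\Delta)+\mathcal E\{(p-1-q)(\|U\xi\|^2-\Gamma)\},$$

and (11) follows from (8) and the Cauchy–Schwarz inequality.

$4^0$.b) Call a step *accurate* if $|\widehat G-G|\le\eta$. If an accurate step ends the stage, then $|G|\le3\eta$. If it does not, the matrix $\Delta$ in (6) satisfies $\mathrm{Tr}(G\Delta)\ge\eta t$. In the latter case put

$$b=(1+\epsilon)\mathrm{Tr}(S\Delta)-\frac\epsilon n\mathrm{Tr}\,\Delta.$$

Then $|b|\le3t$, and

$$\frac{\mathrm{Tr}(AX_+)}{\mathrm{Tr}(AX)}=1+\mathrm{Tr}(G\Delta)+b\ge1+\eta t+b>\frac12.$$

We use (11) and the inequality $\ln(1+s)\ge s-s^2$, valid for $s\ge-1/2$, applying the latter both to $\eta t+b$ and to the eigenvalues of $\Delta$. This gives

$$\Psi(X_+)-\Psi(X)\ge(\eta t+b-16t^2)-b-t^2-4t^2=\frac{\eta^2}{84}.\tag{12}$$

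$4^0$.c) We have $R^{-2}\mathrm{Tr}X\le\Gamma(X)\le R^2\mathrm{Tr}X$. Together with $\mathrm{Tr}(AX)\le\lambda\,\mathrm{Tr}X$ and $(\det X)^{1/n}\le\mathrm{Tr}X$, this shows that $\Psi\le\ln\lambda+4\ln R$. At the starting point,

$$\mathrm{Tr}(AX_0)\ge\frac\lambda4,\qquad\mathrm{Tr}X_0\le\frac32,\qquad X_0\succeq\frac{\lambda}{4n|A|}I,$$

so $\Psi(X_0)\ge\ln\lambda-O(L)$. By (12), if all steps are accurate, the stage ends within $K$ steps.

$4^0$.d) Using $|\xi\xi^T-I|^2\le|\xi|^4+n$, the independence from $1^0$, and (8), we obtain

$$\mathcal E\{|\xi\xi^T-I|^2\|U\xi\|^4\}\le5\big[(n+4)(n+6)+n\big]\Gamma^2.$$

By Chebyshev's inequality, the sample means estimating $\Gamma$ and $\Gamma S$ both have errors at most $\eta\Gamma/8$, except with conditional probability $O(n^2/(M\eta^2))$. Since $|S|\le1$, the estimate of $S$ then has error at most $\eta/2$, and the step is accurate. By the choice of $M$, all steps are accurate with probability at least $5/6$.

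$5^0$. It remains to analyze the last stage when the conclusion of (10) holds. Let $\vartheta=\mathrm{Tr}(AX)/\Gamma$, $y=U\xi$, and

$$Z=y^TAy-\frac{\vartheta}{1+\epsilon}\|y\|^2.$$

Then $\mathcal EZ\ge\epsilon\vartheta\Gamma/2$, while $Z\le\mathrm{Opt}\,\|y\|^2\le4\kappa\vartheta\|y\|^2$. By (8),

$$\frac{\epsilon\vartheta\Gamma}2\le\mathcal E\{Z\,1_{Z>0}\}\le4\sqrt5\,\kappa\vartheta\Gamma\sqrt{\mathrm{Prob}\{Z>0\}}.$$

Since $\kappa\le1+1/\delta\le9n/\epsilon^2$, we get $\mathrm{Prob}\{Z>0\}=\Omega(\epsilon^6/n^2)$. With probability at least $5/6$, one of the $M'$ samples therefore has $Z>0$. For this sample, $x=y/\|y\|$ satisfies $x^TAx\ge\vartheta/(1+\epsilon)$, and (7) follows from (10). □

*Remark.* Exact values of the norm are not needed. Relative errors of size $\zeta$ change the sample means in $4^0$.d) by amounts with expectation $O(n\zeta\Gamma)$. By Markov's inequality, that argument survives when $\zeta$ is a small multiple of $\eta/(nK)$. Keeping the output feasible costs a further factor $1+O(\zeta)$. In particular, a membership oracle for the unit ball suffices, since the norm can be evaluated by bisection.

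## 3. Sharpness of Corollary 1

In this section and the next one, $A=I$ and $R=n$. Here the oracle may be any *local* one: its answer at $x\ne0$ depends only on the restriction of the norm to an arbitrarily small neighbourhood of $x$.

**Proposition 2.** *Consider a randomized algorithm making at most $N$ calls to a local oracle.*

(i) *If $\kappa\ge1$, $\epsilon\in(0,1)$ and $N+1\le\frac16\exp\{\epsilon^2n/(512\kappa)\}$, then the algorithm does not have ratio $(1-\epsilon)\kappa$ on $\kappa$-smooth norms.*

(ii) *If $2\le N\le e^n$, then its ratio on $\mathcal N_\varrho$ is at least $c\Lambda(n/\ln N)$, with an absolute constant $c>0$.*

*Proof.* As in [5], we hide a long direction in a body that looks like the Euclidean ball. The additional task is to control the smoothness.

$1^0$. Let $t>1$ and $\theta>0$ satisfy $\theta t\le1/8$. Put

$$T=t^2-1,\qquad\sigma=2\theta/t,\qquad\beta=T\sigma\le2\theta t\le1/4.$$

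On $[-1,1]$ define $\psi(s)=Ts^2$ for $|s|\le\sigma$, and $\psi(s)=T(2\sigma|s|-\sigma^2)$ otherwise. Then $\psi'$ is Lipschitz, and

$$0\le\psi\le2\beta,\qquad|\psi'|\le2\beta,\qquad0\le\psi''\le2T\ \text{ a.e.}$$

Given $v$ with $|v|=1$, use the coordinates $z=x-(1-1/t)(v^Tx)v$, in which $|x|^2=|z|^2+T(v^Tz)^2$. Define

$$\|x\|_v^2=|z|^2+p(z),\qquad p(z)=|z|^2\psi(s),\qquad s=v^Tz/|z|.$$

With $\hat z=z/|z|$ and $u=v-s\hat z$, so that $|u|\le1$, we have

$$\nabla p=2\psi z+|z|\psi'u,\qquad\nabla^2p=\psi''uu^T+(2\psi-s\psi')I+\psi'(\hat zu^T+v\hat z^T)\ \text{ a.e.}$$

Consequently $\nabla p$ is Lipschitz, and

$$|\nabla p(z)|\le6\beta|z|,\qquad-8\beta I\preceq\nabla^2p\preceq(2T+8\beta)I\ \text{ a.e.}\tag{13}$$

Thus $\|\cdot\|_v^2$ is convex, even and homogeneous of degree 2, and $|x|/t\le|z|\le\|x\|_v\le|x|$. So $\|\cdot\|_v$ is a norm, and by (13) it is $(t^2+4\beta)$-smooth. Since $\|tv\|_v^2\le1+2\beta$, the corresponding problem has

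$$\mathrm{Opt}\ge\frac{t^2}{1+2\beta}.\tag{14}$$

$2^0$. If $x\neq0$ and $|v^Tx|\le\theta|x|$, then $|z|>|x|/2$ and hence $|s|<\sigma$. Therefore $\|\cdot\|_v=|\cdot|$ near $x$. For fixed $x$ and $v$ uniform on the sphere, the condition $|v^Tx|\le\theta|x|$ fails with probability at most $2e^{-\theta^2n/2}$. Assume that

$$6(N+1)\le e^{\theta^2n/2}.\tag{15}$$

Fix the random choices of the algorithm and run it on $|\cdot|$. With probability at least $2/3$ over $v$, all its queries and its output satisfy the condition. The run on $\|\cdot\|_v$ is then identical, and the output, if feasible, has objective value at most 1. By averaging, for some $v$ this happens with probability at least $2/3$ over the choices of the algorithm. By (14), the ratio is at least $t^2/(1+2\beta)$.

$3^0$. For (i), the hypothesis forces $\kappa\le n$. We may assume $\kappa>1+\epsilon/2$, since otherwise $(1-\epsilon)\kappa<1$. Take $t^2=\kappa-\epsilon/2$ and $\theta=\epsilon/(16\sqrt\kappa)$. Then $\beta\le\epsilon/8$, the norms $\|\cdot\|_v$ are $\kappa$-smooth, (15) holds, and $t^2/(1+2\beta)>(1-\epsilon)\kappa$.

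$4^0$. For (ii), define $\theta$ by equality in (15). We may assume $\theta\le1$, since otherwise $n/\ln N=O(1)$ and the claim is trivial. Let $\varrho(\tau_*)=\theta^2$ and $t=\theta/(24\tau_*)$. Then

$$t^2=\Lambda(\theta^{-2})/576=\Omega(\Lambda(n/\ln N)),\qquad t^2\le n,\qquad\theta t=\frac{\varrho(\tau_*)}{24\tau_*}\le\frac1{24}.$$

If $t\le1$, the claim is again trivial. Otherwise it suffices to check that $\|\cdot\|_v\in\mathcal N_\varrho$. Let $\|x\|_v=1$ and $\|h\|_v=\tau\le1$. The two estimates in (13) give

$$Y:=\|x+h\|_v^2+\|x-h\|_v^2-2\le2\tau^2+\min[2t^2\tau^2,\,24\beta\tau].$$

Therefore

$$\frac{\|x+h\|_v+\|x-h\|_v}2-1\le\frac Y4\le\frac{\tau^2}2+\frac{\theta^2}2\min\Big[\frac{\tau^2}{\tau_*^2},\frac\tau{\tau_*}\Big].$$

By the monotonicity assumptions on $\varrho$, each of the last two terms is at most $\varrho(\tau)/2$. □

## 4. Derandomization

For explicitly given ellipsoids, randomness can be removed from the rounding without loss [14]. In the oracle model this is impossible, even when $\kappa$ is arbitrarily close to 1.

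**Proposition 3.** *For every $\kappa>1$ there is $c(\kappa)>0$ with the following property. A deterministic algorithm making at most $N\ge2$ calls to an oracle that reports the value and the gradient of the norm has ratio at least $c(\kappa)\,n/\ln N$ on $\kappa$-smooth norms.*

*Proof.* We may assume $n\ge4$. Run the algorithm on the Euclidean norm. Let $Q$ consist of the points $\pm x/|x|$, where $x\neq0$ is a query or the output; we may assume $Q\neq\emptyset$. We shall build a long smooth body that touches the sphere tangentially at all points of $Q$. It is a convex hull of equal ellipsoids, a device used to interpolate tangent hyperplanes in [1].

$1^0$. For a subspace of dimension at most 2 and $v$ uniform on the sphere, the projection of $v$ on the subspace is longer than $\theta$ with probability at most $e^{-\theta^2n/4}$. Take

$$\theta^2=\frac4n\ln\big(2(N+1)^2\big).$$

By the union bound, there is $v$ with $|v|=1$ such that $|v^Ty|\le\theta|y|$ whenever $y$ lies in the span of two points of $Q$.

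Let $\eta\in(0,1)$ be a small constant, to be chosen in terms of $\kappa$. Put

$$W=I+\frac\eta{\theta^2}vv^T,\qquad\omega(y)=\sqrt{y^TWy},\qquad r=\frac1{1+\eta}.$$

On the spans just mentioned,

$$|y|^2\le\omega(y)^2\le|y|^2/r.\tag{16}$$

Let $E=\{x\mid x^TW^{-1}x\le1\}$, and let $\|\cdot\|$ be the norm with unit ball

$$\mathcal K=rE+\mathrm{conv}\{c_x\mid x\in Q\},\qquad c_x=x-r\frac{Wx}{\omega(x)}.$$

The dual norm is $\|y\|_*=\max_{x\in Q}\,[\,r\omega(y)+c_x^Ty\,]$.

$2^0$. Let $x,y\in Q$. By (16),

$$0\le\omega(x)\omega(y)-x^TWy\le\tfrac12\omega(x-y)^2\le\frac{1-x^Ty}r.$$

Since $\omega(x)\ge1$, it follows that

$$r\omega(y)+c_x^Ty=x^Ty+r\,\frac{\omega(x)\omega(y)-x^TWy}{\omega(x)}\le1.$$

Thus $\|y\|_*\le1$. Also $y=rWy/\omega(y)+c_y\in\mathcal K$. As $y^Ty=1$, we conclude that $\|y\|=1$ and that $y$ is a subgradient of $\|\cdot\|$ at $y$.

$3^0$. We verify smoothness. For $x\in Q$, by (16),

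$$c_x^TW^{-1}c_x=x^TW^{-1}x-\frac{2r}{\omega(x)}+r^2\le2(1-r^{3/2})\le3\eta.$$

Put $\beta=\sqrt{3\eta}$, and take $\eta$ so small that $\beta<r$. In the coordinates $z=W^{1/2}y$, the function $\frac12\|y\|_*^2$ is a maximum of functions

$$g_c(z)=\tfrac12(r|z|+c^Tz)^2,\qquad|c|\le\beta.$$

Each $g_c$ is continuously differentiable. For $z\ne0$ and $\hat z=z/|z|$,

$$\nabla^2g_c(z)=r(r+c^T\hat z)(I-\hat z\hat z^T)+(r\hat z+c)(r\hat z+c)^T.$$

As $\eta\to0$, this matrix tends to $I$ in the operator norm, uniformly in $n$, $z$ and $c$. We can therefore fix $\eta=\eta(\kappa)$ so that $\nabla^2g_c\succeq\kappa^{-1}(r+\beta)^2I$.

Strong convexity is preserved by taking maxima, and $\|\cdot\|_*\le(r+\beta)\,\omega$. Hence

$$\|y+h\|_*^2+\|y-h\|_*^2\ge2\|y\|_*^2+2\kappa^{-1}\|h\|_*^2\quad\forall y,h.$$

By the duality between uniform convexity and uniform smoothness [2], this inequality is equivalent to (1).

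$4^0$. The norm $\|\cdot\|$ is thus $\kappa$-smooth. The value $R=n$ is admissible for it, because $rE\subset\mathcal K\subset2E$ and $\eta/\theta^2\le n/4$. Being smooth, it is differentiable off the origin, so by $2^0$ it has the same values and gradients as $|\cdot|$ at all queries and at the output. The algorithm therefore returns the same point, whose objective value is at most 1 if it is feasible. But $\mathcal K\supset rE$ gives

$$\mathrm{Opt}\ge r^2\eta/\theta^2\ge c(\kappa)\,n/\ln N.\qquad\square$$

## 5. Extensions

We now apply Corollary 1 to feasible sets that need not be smooth. In each case the set is assumed to lie between the Euclidean balls of radii $1/R$ and $R$ centered at the origin, with $R$ given. The algorithms are randomized and run in polynomial time, where the polynomial may also depend on the parameters $m$ and $D$ below. An evaluation of a constraint counts as an oracle call. By the Remark in Sect. 2, auxiliary norms may be computed approximately.

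We need two ways of producing smooth seminorms. The first is known (see [9]).

**Lemma 1.** (i) *If $\nu_1,\dots,\nu_m$ are $\kappa$-smooth seminorms and $p\ge2$, then $\nu=(\sum_i\nu_i^p)^{1/p}$ is $(\kappa+p-2)$-smooth.*

(ii) *Let $f$ be an even, convex, differentiable function with $f(0)=0$, and let $\nu$ be the gauge of $\{f\le1\}$. Suppose that for all $x$ with $f(x)=1$ and all $h$,*

$$f(x+sh)\le1+sf'(x)h+\tfrac12Hs^2\nu(h)^2+o(s^2),\qquad s\to0.$$

*Then $\nu$ is $(1+4H)$-smooth.*

*Proof.* (i) Restrict all functions to a line with direction $h$. Smoothness means that $\nu_i^2/2$ has a Lipschitz derivative and $(\nu_i^2/2)''\le\kappa\nu_i(h)^2$ a.e. Since $|\nu_i'|\le\nu_i(h)$, we have $(\nu_i^p/p)''\le(\kappa+p-2)\nu_i^{p-2}\nu_i(h)^2$. Summing and applying Hölder's inequality gives, a.e.,

$$\nu^{p-2}(\nu^2/2)''\le(\nu^p/p)''\le(\kappa+p-2)\,\nu^{p-2}\nu(h)^2.$$

(ii) Let $\nu(x)=1$. By convexity, $f'(x)x\ge1$, the functional $f'(x)$ attains its maximum over $\{f\le1\}$ at $x$, and $\nu\le\max[1,f]$. Write $h=\alpha x+h'$ with $f'(x)h'=0$. Then $|\alpha|\le\nu(h)$ and $\nu(h')\le2\nu(h)$, so

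$$\nu(x+sh)=(1+s\alpha)\,\nu\Big(x+\frac{sh'}{1+s\alpha}\Big)\le1+s\alpha+2Hs^2\nu(h)^2+o(s^2).$$

It follows that

$$\nu(x+sh)^2+\nu(x-sh)^2-2\nu(x)^2\le2(1+4H)s^2\nu(h)^2+o(s^2).$$

By homogeneity this holds whenever $\nu(x)>0$, and it is trivial when $\nu(x)=0$. A continuous function on $\mathbf R$ whose upper symmetric second derivative is everywhere nonpositive is concave. Hence $\nu(x+sh)^2-(1+4H)s^2\nu(h)^2$ is concave in $s$, which gives (1). □

*Intersections.* Consider $m$ constraints $\nu_i(x)\le1$ with $\kappa$-smooth seminorms $\nu_i$. For $p=2+2\ln m$, the norm $\nu$ of Lemma 1(i) satisfies $\max_i\nu_i\le\nu\le\sqrt e\max_i\nu_i$. Applying $\mathcal R$ to $\nu$ gives the ratio

$$(1+\epsilon)\,e\,(\kappa+2\ln m).\tag{17}$$

Concentric ellipsoids correspond to $\kappa=1$.

*Polynomial constraints.* The logarithmic ratio persists when quadratic constraints are replaced by convex ones of higher degree. No algebraic certificate of their convexity is required.

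**Corollary 2.** *Let $f_1,\dots,f_m$ be even convex polynomials of degree at most $d$ with $f_i(0)=0$. A quadratic form can be maximized over the bounded set $\{x\mid f_i(x)\le1,\ i=1,\dots,m\}$ with ratio $O(d^4+\ln m)$.*

*Proof.* Let $f$ be one of the $f_i$ and $\mathcal K=\{f\le1\}$. Let $g$ be a polynomial of degree at most $d$ with $|g|\le1$ on $\mathcal K$, and let $x,h\in\mathcal K$. Markov's inequality for polynomials, applied on the segments $[x,\pm h]$, gives $|g'(x)(\pm h-x)|\le2d^2$. Hence $|g'(x)h|\le2d^2$.

Apply this first to $f$ and then to $x\mapsto f'(x)h/(2d^2)$. We get $f''(x)[h,h]\le4d^4$ for all $x,h\in\mathcal K$. By Lemma 1(ii), the gauge of $\mathcal K$ is $(1+16d^4)$-smooth. It can be evaluated by bisection, and (17) applies. □

*Hyperbolic constraints.* A homogeneous polynomial $P$ of degree $D$ is *hyperbolic* in a direction $a$ if $P(a)\ne0$ and, for every $z$, all roots $\lambda_1(z),\dots,\lambda_D(z)$ of $s\mapsto P(sa-z)$ are real. The associated cones may require spectrahedral representations of exponential size [18]. The Euclidean seminorm $(\sum_j\lambda_j^2)^{1/2}$ gives the ratio $D$ for the following problem, and smoothness reduces this to a logarithm.

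**Corollary 3.** *Let $P$ be a hyperbolic polynomial of degree $D\ge2$, given by its values and its direction $a$, and let $J$ be a linear map. A quadratic form can be maximized over the bounded set $\{x\mid\max_j|\lambda_j(Jx)|\le1\}$ with ratio $(1+\epsilon)\,e\,(1+2\ln D)$.*

*Proof.* Let $p=2\lceil\ln D\rceil$ and $\nu(z)=(\sum_j\lambda_j(z)^p)^{1/p}$. We use the standard transfer from matrices provided by the Helton–Vinnikov theorem [8, 12]: for any $z,h$ there are real symmetric $D\times D$ matrices $Z,H$ such that

$$P(sa-\alpha z-\beta h)=P(a)\det(sI-\alpha Z-\beta H)\quad\forall s,\alpha,\beta.$$

Thus $\nu(\alpha z+\beta h)$ is the Schatten $p$-norm of $\alpha Z+\beta H$. By [2], $\nu$ is a $(p-1)$-smooth seminorm. Moreover, $\max_j|\lambda_j|\le\nu\le\sqrt e\max_j|\lambda_j|$. Finally, $\nu(z)^p$ is obtained from $D+1$ values of $P$ by interpolation and Newton's identities. Apply Corollary 1 to $x\mapsto\nu(Jx)$. □

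*Norms with a proximal setup.* A distance generating function for the dual ball, of the kind used in mirror descent, also yields a ratio for (P).

**Corollary 4.** *Let $\omega$ be a continuous even function on the dual unit ball, strongly convex with modulus 1 with respect to $\|\cdot\|_*$, with $\omega(0)=0$ and $\omega\le\Theta$ for a given $\Theta$. Given an oracle for*

$$F(x)=\max_{\|y\|_*\le1}\{x^Ty-\omega(y)\},$$

*problem* (P) *can be solved with ratio $4(1+\epsilon)(1+16\Theta)$.*

*Proof.* The function $F$ is even and convex, $F(0)=0$, and $\|x\|-\Theta\le F(x)\le\|x\|$. By [15] it is differentiable, with

$$F(x+h)\le F(x)+F'(x)h+\tfrac12\|h\|^2.$$

Put $f(x)=F(2\Theta x)/\Theta$. The gauge $\nu$ of $\{f\le1\}$ satisfies $\|\cdot\|\le\nu\le2\|\cdot\|$, and Lemma 1(ii) applies with $H=4\Theta$. Apply Corollary 1 to $\nu$. □

*Linear terms.* To maximize $x^TAx+2b^Tx$ over a $\kappa$-smooth ball, homogenize as in [14]. Apply $\mathcal R$ to the form $x^TAx+2\tau b^Tx$ and the $\kappa$-smooth norm $(\|x\|^2+\tau^2)^{1/2}$. The new optimal value is at least half the original one. If $(x,\tau)$ is feasible for the new problem, then one of $\pm x$ is feasible for the original problem with at least the same objective value. The resulting ratio is $2(1+\epsilon)\kappa$.
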